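# When STRUCTURE Finds the Correct Partition: Two Populations, No Admixture, Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic studies must account for the populations from which their subjects come. The standard Bayesian tool for inferring these populations is the Gibbs sampler *STRUCTURE*. Chaudhuri, Halperin, Rao and Zhou observed that it succeeds with very little data, and that no one had proved that it reaches the correct classification. We give a proof for the original sampler without admixture, run with two clusters.

We consider $n$ diploid individuals from two populations of comparable size, and $k$ independent features with frequencies bounded away from 0 and 1. Let $\gamma$ be the mean squared difference of the frequencies. Suppose that $\gamma k\ge C$ and $k\le cn\log(\gamma k)$. We show that $O(\log n)$ sweeps from a random partition attain, as $\gamma k\to\infty$, the error exponent of a classifier that knows the frequencies. In particular, $nk=O(1/\gamma^2)$ data suffices to classify 99% of the individuals with probability 0.99. A two-stage run finds the exact partition with the same probability from $O(\log n/\gamma^2)$ data.

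We also prove two limitations, for $k\le n^2$. If $\gamma\le 1/(\sqrt n\log^2n)$ and $k\ge Cn\log(2+\gamma k)$, the sampler stays near its random start for $e^{\Omega(k/n)}$ sweeps. If $\gamma k\ge1$ and $\gamma n\le c\log n$, its stationary distribution gives negligible mass to all nearly correct partitions. With limited data, therefore, *STRUCTURE* is correct only because it has not mixed.

## 1 Introduction

Differences in ancestry can create false associations between a genetic variant and a disease. Population stratification is the task of detecting these differences from the genotypes alone. The program *STRUCTURE* of Pritchard, Stephens and Donnelly [16] is among the most widely used methods for it. In its basic form it begins with a random partition of the individuals. It then alternately samples the allele frequencies of each cluster and the cluster of each individual.

Chaudhuri, Halperin, Rao and Zhou [5] studied how much data the task needs. Their model has two populations and $k$ independent features, whose frequencies differ by $\gamma$ in mean square. They reported that *STRUCTURE* does well on $n$ individuals when $nk$ is about $1/\gamma^2$, and they pointed out that it had no proof of correctness. Their own theorems concern two objective functions and a different algorithm, which uses fresh features in every round.

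In this paper we analyze the sampler itself. We assume throughout that there are two populations of comparable size, that all frequencies are bounded away from 0 and 1, and that $k\le n^2$.

Our main result, Theorem 3.1, applies when $\gamma k\ge C$ and $k\le cn\log(\gamma k)$. After $O(\log n/\log(\gamma k))$ sweeps from a random start, the fraction of misclassified individuals is at most $e^{-(1-o(1))I}$ with probability $1-o(1)$, as $\gamma k\to\infty$. Here $I\ge\gamma k$ is the Chernoff information between the populations. This exponent is the best possible even when the frequencies are known. Taking $n=k=C/\gamma$ gives 99% accuracy from $O(1/\gamma^2)$ data, the order reported in [5]. If the first sweeps use only $n$ of the features, the exact partition can be found with probability 0.99 from $O(\log n/\gamma^2)$ data (Theorem 4.2).

The upper bound on $k$ has the right order for close populations. If $\gamma\le1/(\sqrt n\log^2n)$ and $k\ge Cn\log(2+\gamma k)$, then the sampler hardly moves for $e^{\Omega(k/n)}$ sweeps (Theorem 5.1). Adding informative features can thus prevent fast convergence.

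Our main result could not come from a bound on the mixing time. When $\gamma k\ge1$ and $\gamma n\le c\log n$, the posterior that the sampler targets gives almost no mass to nearly correct partitions (Theorem 6.1). This range includes $n=k=C/\gamma$ for small $\gamma$.

The difficulty is that a random partition has an advantage of only $n^{-1/2}$, and every sweep reuses the same noisy data. We handle this by comparing the sampler with a chain that sees only the noise. A gradient estimate, together with the symmetry between the two cluster names, limits how fast that chain can amplify a bias in any direction. The signal grows faster. No splitting of the data is needed.

Our constants are far too large to be of practical use. We do not treat admixture, correlated-frequency priors, or more than two populations. We also leave open whether a single-stage run finds the exact partition from $O(\log n/\gamma^2)$ data in polynomially many sweeps.

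### 1.1 Related Work

Other algorithms are known to work with data of these orders. Blum, Coja-Oghlan, Frieze and Zhou [3] analyzed spectral methods in this model, and Giraud and Verzelen [6] analyzed semidefinite programming for sub-Gaussian mixtures. Ndaoud [14] found the sharp threshold for two Gaussians. Patterson, Price and Reich [15] identified $nk\approx1/\gamma^2$ as the threshold for principal components. What is new here is that *STRUCTURE* attains these orders from a random start.

The closest positive result for mixtures that we know is due to Wu and Zhou [19]. They analyze randomly initialized EM for two symmetric Gaussians, when $n$ exceeds the dimension by a polylogarithmic factor. Our chain is stochastic, our data is discrete, and $k$ may exceed $n$. For community detection, Zhuo and Gao [21] analyze a Metropolis chain from a good initial partition. Liu, Mohanty, Raghavendra, Rajaraman and Wu [11] show that chains which mix slowly can still achieve weak recovery in spiked and block models, at temperatures that are high for the noise.

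Several ideas that we use come from earlier work. The plan of amplifying a small random advantage is that of [5]. Ben Arous, Gheissari and Jagannath [2] compare planted and pure-noise dynamics for tensor PCA. Deriving concentration from gradient bounds on a semigroup goes back to Bakry and Émery [1]. Our final contraction step follows the approach of Lu and Zhou [12] to Lloyd's algorithm.

On the negative side, Tosh and Dasgupta [17] give slowly mixing instances of Gibbs samplers for Gaussian mixtures. Lederman et al. [9] show that Lloyd's algorithm freezes in very high dimension because each point attracts its own center. The same mechanism underlies Theorem 5.1. Chandra, Canale and Dunson [4] and Zhou, Gu and Dunson [20] prove that mixture posteriors degenerate as the dimension grows with $n$ fixed. Theorem 6.1 is a finite-sample result of that kind.

## 2 The Sampler: Diploid Setup

**2.1 The Model and the Algorithm.** Fix $\eta\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend only on $\eta$, and so do the constants in $O(\cdot)$. We assume that $n\ge C$ and $k\le n^2$.

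Individual $i$ belongs to population $v_i\in\{+1,-1\}$, and each population has at least $\eta n$ members. The frequency vectors $p^+,p^-$ lie in $[\eta,1-\eta]^k$. We observe independent genotypes $2y_{if}\sim\mathrm{Bin}(2,p^{v_i}_f)$.

A partition is a vector $\sigma\in\{\pm1\}^n$. Its clusters have sizes $n_\pm$, and $\hat\theta^\pm(\sigma)$ is the average of the vectors $y_i$ over cluster $\pm$. We write $\mathrm{err}(\sigma)$ for the Hamming distance from $\sigma$ to the nearer of $v$ and $-v$, divided by $n$. Let
$$\ell_i(\theta)=\sum_f\big[y_{if}\log\theta_f+(1-y_{if})\log(1-\theta_f)\big].$$

The sampler is Algorithm 1 of [16], with two clusters and uniform priors. It starts from a uniformly random $\sigma^{(0)}$. One *sweep* from $\sigma$ consists of two steps.

1. Independently for each cluster and feature, draw $\theta^\pm_f\sim\mathrm{Beta}\big(1+2n_\pm\hat\theta_f^\pm,\ 1+2n_\pm(1-\hat\theta^\pm_f)\big)$.
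2. Independently for each $i$, put $i$ in cluster $\pm$ with probability proportional to $e^{2\ell_i(\theta^\pm)}$.

The new label of $i$ has mean $\tanh h_i$, where $h=\ell(\theta^+)-\ell(\theta^-)$. We call $h$ the *field*, and we put $\hat h(\sigma)=\ell(\hat\theta^+)-\ell(\hat\theta^-)$.

**2.2 Some Notation.** Norms are Euclidean or operator norms unless marked otherwise. Let
$$D=\gamma k=\|p^+-p^-\|^2,\qquad \kappa=k/n.$$
The Chernoff information is
$$I=\max_{0\le\alpha\le1}\ -2\sum_f\log\big[(p_f^+)^{1-\alpha}(p_f^-)^\alpha+(1-p_f^+)^{1-\alpha}(1-p_f^-)^\alpha\big].$$
Taking $\alpha=1/2$ gives $I\ge D$, and a Taylor expansion gives $I\le CD$.

Let $p=\frac1n\sum_ip^{v_i}$ and $s_f=\sqrt{p_f(1-p_f)}$. Let $u_i=v_i-\frac1n\sum_jv_j$, so that $2\eta\le v_iu_i\le2$, $\langle u,\mathbf 1\rangle=0$ and $\|u\|\le\sqrt n$. The normalized data matrix $Z_{if}=(y_{if}-p_f)/s_f$ can be written as
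$$Z=u\mu^T+W,\qquad \mu_f=\frac{p_f^+-p_f^-}{2s_f},\qquad D\le\|\mu\|^2\le CD.$$
The entries of $W$ are independent, centered and bounded. Put $\bar z=W^T\mathbf 1/n$ and $J=2WW^T/n$. Let $J^\circ$ be $J$ with its diagonal set to zero.

The *advantage* of $\sigma$ is $m=\langle u,\sigma\rangle/n$, and its *imbalance* is $b=\langle\mathbf 1,\sigma\rangle/n$. We normalize frequencies by $\varphi_f=(\theta_f-p_f)/s_f$, and likewise for $\hat\varphi$. With $\zeta=W^T\sigma/n$ we have
$$\hat\varphi^\pm=\frac{\psi^\pm}{1\pm b},\qquad\text{where }\ \psi^\pm=\bar z\pm(\zeta+m\mu).\tag{2.1}$$

**2.3 Preliminaries.** We use the following forms of the Hoeffding and Bernstein bounds [18]. If independent variables have squared sub-Gaussian norms summing to $V$, their sum deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/V}$. If $k$ independent variables have sub-Gaussian norms $O(1)$, the sum of their squares deviates from its mean by more than $C(\sqrt{kx}+x)$ with probability at most $2e^{-x}$.

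We also need two facts about $\theta\sim\mathrm{Beta}(\alpha,\beta)$.

- **(B1)** The variable $\theta-\mathbf E\theta$ is sub-Gaussian with variance proxy $1/(4(\alpha+\beta+1))$ [13]. Hence, given $\sigma$, the variable $\theta_f^\pm-\hat\theta_f^\pm$ has sub-Gaussian norm $O(n_\pm^{-1/2})$. Its mean is $(1-2\hat\theta^\pm_f)/(2n_\pm+2)$.
- **(B2)** A function $T$ is a Stein kernel for a centered variable $X$ if $\mathbf E[X\phi(X)]=\mathbf E[T(X)\phi'(X)]$ for all smooth $\phi$. In that case the quadratic Wasserstein distance from $X$ to $N(0,1)$ is at most $(\mathbf E(T(X)-1)^2)^{1/2}$ [10, Proposition 3.1]. Integration by parts shows that $\theta-\mathbf E\theta$ has the kernel $\theta(1-\theta)/(\alpha+\beta)$.

**Lemma 2.1.** *With probability at least $1-C/n$, the data has the following properties.*

- **(G1)** *For every $\tau>0$ and every set $S$ of $\tau n$ individuals, $\|J^\circ_{SS}\|^2\le C(1+\kappa)\,\tau\log(e/\tau)$.*
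- **(G2)** $\|\hat\theta^\pm(v)-p^\pm\|_\infty\le n^{-1/3}$.
- **(G3)** $\|\bar z\|_4^4\le C(1+\kappa)/n$.
- **(G4)** *If $k\le n^{3/2}$, all entries of $J^\circ$ have absolute value at most $1/2$.*

**Proof:** Let $x=\tau n\log(e/\tau)$, so that $\log n\le x\le n$. There are at most $e^x$ sets $S$ of size $\tau n$. The unit sphere of $\mathbb R^S$ has a $1/4$-net with at most $e^{3x}$ points. Apply the Bernstein bound, with parameter $10x$, to $\|W^Tz\|^2$ for every net point $z$. A union bound gives $\|(WW^T-\mathbf EWW^T)_{SS}\|\le C(\sqrt{kx}+x)$ for all $S$. The expectation is diagonal, and deleting a diagonal at most doubles the norm. This proves (G1).

Properties (G2) and (G4) follow from the Hoeffding bound. For (G3), apply Chebyshev's inequality to $\sum_f(\sqrt n\bar z_f)^4$, whose mean and variance are $O(k)$. □

We call such data *good*. The diagonal entries of $J$ are $O(\kappa)$, so good data satisfies
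$$\|J\|\le C(1+\kappa),\qquad\|W\|^2\le Cn(1+\kappa),\qquad\|Z\|^2\le Cn(D+1+\kappa).\tag{2.2}$$

## 3 Partitioning from a Random Start

**3.1 Our Results.** The main theorem of the paper is the following.

**Theorem 3.1.** *Suppose that $\gamma k\ge C$ and $k\le cn\log(\gamma k)$. Let $C\log n/\log(\gamma k)\le t\le\exp(n^{1/3})$. Then, with probability at least $1-C(\gamma k)^{-1/100}$,*
$$\mathrm{err}(\sigma^{(t)})\le\exp\Big(-\big(1-(\gamma k)^{-1/13}\big)I\Big).$$
*In particular, if also $I\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, then $\sigma^{(t)}$ is the correct partition with probability $1-o(1)$.*

We assume the first two hypotheses throughout this section, and we put $Q=D^{1/100}$. We write $A\lesssim B$ if $A\le e^{C(1+\kappa)}B$. Only finitely many such factors occur. By the choice of the constants in the theorem, we may assume that each of them is at most $Q$. Since $D\le k\le n\log D$, we also have $n\ge Q^{90}$ and $k\le n^{3/2}$.

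In this section we show that the sampler gains a substantial advantage. Section 4 completes the proof.

**Theorem 3.2.** *Fix any good data. With probability at least $1-C/Q$ over the sampler, there is a time $t\le C\log n/\log D$ at which*
$$|m|>Q^{-25},\qquad n_\pm\ge n/Q,\qquad\hat\theta^\pm\in[1/Q,\,1-1/Q]^k.$$

We first define a chain that sees only $W$, and show that it expands gradients by at most $Q$ in one sweep (Lemma 3.2). This controls all linear statistics of the true sampler (Lemma 3.3). It follows that the true field is close to the noise field plus a multiple of $u$ (Lemma 3.4). That multiple increases the advantage by a factor $Q^{99}$ per sweep (Lemma 3.5).

**3.2 The Noise Chain.** For $F:\{\pm1\}^n\to\mathbb R$, let $\partial_iF$ be half the difference between its values at $\sigma_i=+1$ and $\sigma_i=-1$. Define
$$[F]=\max_\sigma\Big(\sum_i\partial_iF(\sigma)^2\Big)^{1/2}.$$
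Let $\nu_h$ be the product distribution with means $\tanh h_i$, and let $G_F(h)=\mathbf E_{\nu_h}F$.

**Lemma 3.1.** *The function $G_F$ is $[F]$-Lipschitz. Under any $\nu_h$, we have $\mathrm{Var}\,F\le[F]^2$ and $\mathbf E(F-\mathbf EF)^4\le17[F]^4$.*

**Proof:** The first claim follows from $\partial G_F/\partial h_i=\mathrm{sech}^2(h_i)\,\mathbf E\,\partial_iF$. The second follows from the Efron–Stein inequality [7], which gives $\mathrm{Var}\,F\le\sum_i\mathbf E(\partial_iF)^2$. For the third, let $F$ be centered with $[F]=1$. Then $|\partial_i(F^2)|\le2(|F|+1)|\partial_iF|$, so $\mathrm{Var}(F^2)\le4\mathbf E(|F|+1)^2\le16$. □

Let $g^+,g^-$ be independent standard Gaussian vectors in $\mathbb R^k$. The *noise field* at $\sigma$ and the transition operator of the *noise chain* are
$$\tilde h=J\sigma+W(g^+-g^-)/\sqrt n,\qquad PF(\sigma)=\mathbf E_g\,G_F(\tilde h).$$
If $F$ is odd, meaning that $F(-\sigma)=-F(\sigma)$, then $G_F$ and $PF$ are odd too.

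**Lemma 3.2. (Gradient Lemma)** *For every $F$, $[PF]\le Q[F]$.*

**Proof:** Since $[\cdot]$ is a seminorm, we may fix $g^\pm$. Fix $\sigma$ as well, and write $h=\tilde h$ and $G=G_F$. Flipping $\sigma_j$ adds $-2\sigma_jJ_{ij}$ to each $h_i$. We make this change in two steps. We first add the vector $d_j$ with entries $d_{ij}=-2\sigma_jJ^\circ_{ij}$, and then we change coordinate $j$.

Under $\nu_h$, the variables $\chi_i(x)=(x_i-\tanh h_i)\cosh h_i$ are independent, with mean 0 and variance 1. The density of $\nu_{h+d_j}$ with respect to $\nu_h$ is
$$\rho_j=\prod_i(1+A_{ij}\chi_i),\qquad A_{ij}=\frac{\mathrm{sech}(h_i)\tanh d_{ij}}{1+\tanh h_i\tanh d_{ij}}.$$
By (G4), $|d_{ij}|\le1$, so $A_{ij}=\mathrm{sech}(h_i)d_{ij}+O(d_{ij}^2)$. By (G1), the matrix $(d_{ij})$ has squared norm $O(1+\kappa)$. The row and column sums of $(d_{ij}^2)$ are therefore $O(1+\kappa)$. It follows that $\|A\|$ and the diagonal entries of $\Gamma=A^TA$ are all $O(1+\kappa)$.

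Let $\Gamma^{\circ r}$ denote the entrywise power. Schur's inequality for positive semidefinite matrices [8] gives $\|\Gamma^{\circ r}\|\le\|\Gamma\|(\max_j\Gamma_{jj})^{r-1}$. For a unit vector $z$, expansion in products of the $\chi_i$ yields
$$\mathrm{Var}\Big(\sum_jz_j\rho_j\Big)=\sum_{S\neq\emptyset}\Big(\sum_jz_j\prod_{i\in S}A_{ij}\Big)^2\le\sum_{r\ge1}\frac{z^T\Gamma^{\circ r}z}{r!}\lesssim1.$$
The middle inequality only adds the tuples of indices with repetitions. Now $G(h+d_j)-G(h)=\mathrm{Cov}(F,\rho_j)$. By Cauchy–Schwarz and Lemma 3.1, maximizing over $z$ gives
$$\sum_j\big(G(h+d_j)-G(h)\big)^2\lesssim[F]^2.$$

In the second step, the mean of coordinate $j$ moves by at most 2. So $G$ changes by at most $2|\mathbf E[\rho_j\partial_jF]|$. The square of this quantity is at most $4e^{\Gamma_{jj}}\mathbf E(\partial_jF)^2$, and its sum over $j$ is again $\lesssim[F]^2$. Thus $[PF]\lesssim[F]$. □

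We now couple the noise field to the true sampler. In each sweep, let $g_f^\pm$ be the standard Gaussian variable at the same quantile as $\theta^\pm_f$ in its Beta distribution. These Gaussians are independent of one another and of the past. The quantile coupling attains the Wasserstein distance in (B2). Let $h^{(t)}$ and $\tilde h^{(t)}$ be the two fields in the sweep from $\sigma^{(t)}$.

**Lemma 3.3.** *For odd $F$ and $j<t$, let $Y_{t,j}(F)=G_{F'}(h^{(j)})-G_{F'}(\tilde h^{(j)})$, where $F'=P^{t-1-j}F$. Define $X_t(F)$ by*
$$F(\sigma^{(t)})=X_t(F)+\sum_{j<t}Y_{t,j}(F).$$
*All these terms are linear in $F$, and*
$$\mathbf EX_t(F)^4\lesssim Q^{4t}[F]^4,\qquad|Y_{t,j}(F)|\le Q^{t-1-j}[F]\,\|h^{(j)}-\tilde h^{(j)}\|.$$

**Proof:** The bound on $Y_{t,j}$ follows from Lemmas 3.1 and 3.2. By telescoping, $X_t(F)$ is $P^tF(\sigma^{(0)})$ plus the sum over $j<t$ of
$$\big[F'(\sigma^{(j+1)})-G_{F'}(h^{(j)})\big]+\big[G_{F'}(\tilde h^{(j)})-PF'(\sigma^{(j)})\big].$$
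The function $P^tF$ is odd and $\sigma^{(0)}$ is uniform. Hence $P^tF(\sigma^{(0)})$ has mean zero, and its $L^4$ norm is at most $3Q^t[F]$ by Lemma 3.1. The same lemma bounds the $L^4$ norm of the first bracket by $3[F']$.

Given the past, the second bracket is a centered function of $g^\pm$ with Lipschitz constant $O([F']\sqrt{1+\kappa})$. By Gaussian concentration, its $L^4$ norm has the same order. Summing a geometric series completes the proof. □

**3.3 Growth of the Advantage.** We measure the random fluctuations and the accumulated effect of the signal by
$$N_t=\frac{Q^{3t+3}}{\sqrt n},\qquad B_t=\frac1{\sqrt n}\sum_{j<t}Q^{t-1-j}\|h^{(j)}-\tilde h^{(j)}\|.$$
In sweep $t$, put $\xi^\pm=\varphi^\pm-\hat\varphi^\pm$ and $M=1+\sqrt D|m|$. If $|b|\le1/2$, let
$$R_t=\sum_\pm\Big(\frac{\|\xi^\pm-g^\pm/\sqrt{2n_\pm}\|}M+\|\xi^\pm\|_4^2+\frac{|\langle\mu,g^\pm\rangle|}{\sqrt{nD}}+\frac{|\langle\psi^\pm,g^\pm\rangle|}{M\sqrt n}+\frac{|\|g^\pm\|^2-k|}n\Big).$$
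Otherwise let $R_t=0$.

We claim that $\mathbf ER_t\lesssim n^{-1/2}$. Condition on $\sigma^{(t)}$. By (2.1) and (2.2), both $\|\psi^\pm\|$ and $\|\hat\varphi^\pm\|$ are $\lesssim M$. The variable $\sqrt{2n_\pm}(\xi_f^\pm-\mathbf E\xi_f^\pm)$ has the Stein kernel
$$\frac{n_\pm}{n_\pm+1}\cdot\frac{\theta_f^\pm(1-\theta_f^\pm)}{s_f^2}=1+O(|\varphi_f^\pm|+1/n).$$
So (B1) and (B2) give $\mathbf E\|\xi^\pm-g^\pm/\sqrt{2n_\pm}\|^2\le C(\|\hat\varphi^\pm\|^2+\kappa)/n\lesssim M^2/n$. By (B1), $\mathbf E\|\xi^\pm\|_4^4\le Ck/n^2$. The other three terms are bounded by their Gaussian second moments. This proves the claim.

Let $W_f$ be column $f$ of $W$. Let $\mathcal E$ be the event that the following hold for all $t\ge0$:

- $|X_t(\langle x,\cdot\rangle)|\le Q^{3t+3}\|x\|$ for each $x\in\{\mathbf 1,u,W\mu,W\bar z\}$;
- $\sum_fX_t(\langle W_f,\cdot\rangle)^4\le kn^2Q^{6t+6}$;
- $R_t\le N_t$.

Lemma 3.3, Markov's inequality and a sum over $t$ give $\Pr[\mathcal E]\ge1-1/Q$.

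Let $m_t$ be the advantage of $\sigma^{(t)}$. We call time $t$ *early* if
$$N_t+B_t\le Q^4|m_t|\qquad\text{and}\qquad|m_t|\le Q^{-25}.$$

**Lemma 3.4.** *Suppose that $\mathcal E$ holds and $t$ is early. Let $a=2\|\mu\|^2m_t$. Then the fields of sweep $t$ satisfy*
$$h=\tilde h+au+w,\qquad\|w\|\le Q^{-20}|a|\sqrt n,\qquad\|\tilde h\|\le C(1+\kappa)\sqrt n.$$

**Proof:** Put $\lambda=Q^4|m|$, so that $N_t+B_t\le\lambda\le Q^{-21}$. Lemma 3.3 and the first condition of $\mathcal E$ give
$$|b|\le\lambda,\qquad|\langle\mu,\zeta\rangle|\lesssim\sqrt D\lambda,\qquad|\langle\bar z,\zeta\rangle|\lesssim\lambda.\tag{3.1}$$
Apply Lemma 3.3 to each coordinate of $\zeta$. The vector of $X$-terms has squared $\ell_4$ norm at most $\sqrt\kappa N_t$. By linearity, the vector of $Y$-terms has inner product at most $\|W\|B_t/\sqrt n$ with every unit vector, so its norm is $\lesssim B_t$. Hence $\|\zeta\|_4^2\lesssim\lambda$.

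Since $R_t\le\lambda$, we have $\|g^\pm\|^2\le k+n$. With (2.2), this gives the bound on $\tilde h$. Next, we combine (2.1), (G3), the bound $R_t\le\lambda$, and the inequalities $\|\mu\|_\infty\le C$ and $\|\mu\|_4^2\le C\sqrt D$. They give
$$\varphi^\pm=\psi^\pm+g^\pm/\sqrt n+\Delta^\pm,\qquad\|\Delta^\pm\|\lesssim M\lambda,\tag{3.2}$$
$$\|\varphi^\pm\|\lesssim M,\qquad\|\varphi^\pm\|_4^2\lesssim M\lambda,\qquad\|\varphi^\pm\|_\infty\lesssim\sqrt\lambda.\tag{3.3}$$
In particular, $\theta^\pm\in[\eta/2,1-\eta/2]^k$.

Write each summand of $\ell_i$ as
$$(y_{if}-p_f)\log\frac{\theta_f}{1-\theta_f}+p_f\log\theta_f+(1-p_f)\log(1-\theta_f),$$
and expand around $\theta_f=p_f$. We obtain
$$h=Z(\varphi^+-\varphi^-+r)-\tfrac12\big(\|\varphi^+\|^2-\|\varphi^-\|^2+r'\big)\mathbf 1.$$
By (3.3), the remainders satisfy
$$\|r\|\le C\sum_\pm\|\varphi^\pm\|_4^2\lesssim M\lambda,\qquad|r'|\le C\sum_\pm\|\varphi^\pm\|\,\|\varphi^\pm\|_4^2\lesssim M^2\lambda.$$

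By (3.2), the first term of $h$ equals
$$\tilde h+au+2mW\mu+\big\langle\mu,\,2\zeta+(g^+-g^-)/\sqrt n\big\rangle u+Z(\Delta^+-\Delta^-+r).$$
Each of the last three summands has norm $\lesssim\sqrt{nD}\,M\lambda$, by (2.2), (3.1) and $R_t\le\lambda$.

For the second term, (3.2) and $R_t\le\lambda$ show that $\|\varphi^\pm\|^2$ differs from $\|\psi^\pm\|^2+\kappa$ by $\lesssim M^2\lambda$. Moreover,
$$\big|\|\psi^+\|^2-\|\psi^-\|^2\big|=4|\langle\bar z,\zeta+m\mu\rangle|\lesssim\sqrt D\lambda.$$
Since $M\le\sqrt D$, we conclude that $\|w\|/\sqrt n\lesssim\sqrt DM\lambda$. Therefore
$$\|w\|/\sqrt n\le Q^5\big(\sqrt D|m|+Dm^2\big)\le2Q^{-20}D|m|\le Q^{-20}|a|.\qquad\square$$

Call individual $i$ *typical* in such a sweep if $|w_i|\le\eta|a|$ and $|\tilde h_i|\le H$, where $H=C(1+\kappa)$. If this constant is large enough, Lemma 3.4 shows that at most $\eta^2n/4$ individuals are not typical.

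**Lemma 3.5.** *Suppose that $\mathcal E$ holds and $t$ is early. Then either $|m_{t+1}|>Q^{-25}$, or $t+1$ is early and $|m_{t+1}|\ge Q^{99}|m_t|$.*

**Proof:** By symmetry, assume that $a>0$. Apply Lemma 3.3 to $F=\langle u,\cdot\rangle$ at time $t+1$. The last term is
$$Y_{t+1,t}=\sum_iu_i\big[\tanh(\tilde h_i+au_i+w_i)-\tanh\tilde h_i\big].$$
If $|w_i|\le\eta a$, then $v_i(au_i+w_i)\ge\eta a$, and summand $i$ is nonnegative. If $i$ is typical, that summand is at least $2\eta^2e^{-2H-2}\min(a,1)$. The typical individuals thus contribute at least $3nQ^{-1}\min(a,1)$.

At most $nQ^{-40}/\eta^2$ individuals have $|w_i|>\eta a$. Each of them contributes at least $-2\min(|w_i|,2)$. Together they contribute at least $-2nQ^{-20}\min(a,1)$.

The other terms in Lemma 3.3 have total absolute value at most
$$n(N_{t+1}+QB_t)\le nQ^7m_t\le nQ^{-18}\min(a,1).$$
Hence $m_{t+1}\ge Q^{-1}\min(a,1)$. If $a>1$, the first alternative holds. If $a\le1$, then $m_{t+1}\ge a/Q\ge Q^{99}m_t$, and
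$$N_{t+1}+B_{t+1}\le Q^7m_t+2a\le3a\le Q^4m_{t+1}.\qquad\square$$

**Proof of Theorem 3.2:** By the Berry–Esseen theorem and Chebyshev's inequality, $1/(Q\sqrt n)\le|m_0|\le Q^{-25}$ with probability at least $1-C/Q$. Time 0 is then early. On $\mathcal E$, Lemma 3.5 gives an early time $t\le C\log n/\log D$ with $|m_{t+1}|>Q^{-25}$.

It remains to check the other two conditions. Consider a sweep whose fields satisfy the conclusion of Lemma 3.4, say with $a>0$. This event is decided before the new labels are drawn. Fix a feature, one of its two alleles, and a population. By (G2), at least $\eta^2n/2$ members of the population carry the allele, so at least $\eta^2n/4$ typical members do. Each of these joins cluster $v_i$ independently, with probability at least $e^{-2H}/2$.

By the Chernoff bound, except with probability $4ke^{-n/Q}$, both new clusters contain at least $2n/Q$ carriers of every allele. This implies both conditions. A union bound over the first $C\log n$ sweeps completes the proof. □

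## 4 From an Advantage to the Correct Partition

This section does not use the bound $k\le cn\log D$. We assume only that
$$\omega=D/(1+\kappa)\ge C.$$
Note that $\omega\le n$. Put $q=\omega^{1/50}$. A partition is *informative* if
$$|m|\ge\omega^{-3/10},\qquad n_\pm\ge n/q,\qquad\hat\theta^\pm\in[1/q,\,1-1/q]^k.$$
It is *close* if $\mathrm{err}(\sigma)\le\omega^{-1/3}$. By (G2), a close partition has $|m|\ge c$, $n_\pm\ge\eta n/2$ and $\hat\theta^\pm\in[\eta/2,1-\eta/2]^k$. In particular it is informative.

**Theorem 4.1.** *Suppose that $\omega\ge C$. With probability at least $1-C/\omega$, the data has the following property. For every informative starting partition and every $t$ with $C\log n/\log\omega\le t\le\exp(n^{1/3})$, the error after $t$ sweeps is at most $\exp(-(1-5\omega^{-1/12})I)$, with probability at least $1-C/\omega$.*

We show that one sweep makes an informative partition close, and that the errors of a close partition then contract.

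**4.1 Preliminaries.** We assume that the data is good.

**Lemma 4.1.** *If $\theta,\theta'\in[\delta,1-\delta]^k$ are within distance $O(\sqrt D)$ of $p$, then $\|\ell(\theta)-\ell(\theta')\|\le C\delta^{-1}\sqrt{nD}\,\|\theta-\theta'\|$.*

**Proof:** The Jacobian of $\ell$ has entries $(s_fZ_{if}+p_f-\theta_f)/(\theta_f(1-\theta_f))$. By (2.2), its norm is at most $C\delta^{-1}\sqrt{nD}$ on the segment from $\theta$ to $\theta'$. □

**Lemma 4.2.** *One sweep from an informative partition gives a close partition with probability at least $1-e^{-\sqrt n}$.*

**Proof:** Assume that $m>0$. Let $\alpha_\pm$ be the fraction of cluster $\pm$ that comes from population $+$. Then $\alpha_+-\alpha_-=m/(1-b^2)\ge m$, and so $\alpha_+\ge\eta$ and $\alpha_-\le1-\eta$.

Put $\pi(\alpha)=\alpha p^++(1-\alpha)p^-$. Let $\bar h_i$ be the value of $\ell_i(\pi(\alpha_+))-\ell_i(\pi(\alpha_-))$ when $y_i$ is replaced by $p^{v_i}$. For $v_i=+1$,
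$$\bar h_i=\int_{\alpha_-}^{\alpha_+}(1-\alpha)\sum_f\frac{(p_f^+-p_f^-)^2}{\pi_f(\alpha)(1-\pi_f(\alpha))}\,d\alpha\ge2\eta Dm.$$
In the same way, $\bar h_i\le-2\eta Dm$ for $v_i=-1$. Restoring the $y_i$ changes the vector $\bar h$ by at most $C\|W\|\sqrt D$ in norm.

By (2.2), $\|\hat\theta^\pm-\pi(\alpha_\pm)\|^2\le\|W\|^2/n_\pm\le Cq(1+\kappa)$. By (B1) and the Bernstein bound,
$$\|\theta^\pm-\hat\theta^\pm\|^2\le Cq(1+\kappa),\qquad\|\theta^\pm-\hat\theta^\pm\|_\infty\le\frac1{2q},$$
except with probability $Cke^{-cn/q^3}$. Lemma 4.1 then gives $\|h-\bar h\|^2\le Cq^3nD(1+\kappa)$.

The number of individuals with $v_ih_i<\eta Dm$ is therefore at most $Cnq^3/(\omega m^2)\le Cn\omega^{-0.34}$. Every other individual is misplaced with probability at most $e^{-2\eta Dm}\le1/\omega$. By the Chernoff bound, more than $n\omega^{-1/3}$ errors occur with probability at most $2^{-n\omega^{-1/3}}\le2^{-n^{2/3}}$. □

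**4.2 Contraction of the Errors.** Put $\epsilon=\omega^{-1/12}$.

**Lemma 4.3.** *Let $\sigma$ differ from $v$ in $d\le n\omega^{-1/3}$ places. Then at most $\omega^{-1/7}d$ individuals have $|\hat h_i(\sigma)-\hat h_i(v)|>\epsilon D$.*

**Proof:** Let $\tau=d/n$. We have
$$\hat\theta^\pm(\sigma)-\hat\theta^\pm(v)=\pm\frac1{n_\pm(\sigma)}\sum_{i:\sigma_i\ne v_i}\sigma_i\big(y_i-\hat\theta^\pm(v)\big).$$
By (2.2), its norm is at most $C(\sqrt{(1+\kappa)\tau}+\tau\sqrt D)$. Lemma 4.1 gives $\|\hat h(\sigma)-\hat h(v)\|^2\le CD^2d\,(1/\omega+\tau)$. So at most $C\omega^{-1/6}d$ coordinates exceed $\epsilon D$ in absolute value. □

**Proof of Theorem 4.1:** Let $\alpha$ attain the maximum in the definition of $I$. Put $\beta_i=\alpha$ if $v_i=+1$, and $\beta_i=\alpha-1$ otherwise. Then
$$\mathbf E\exp\big(-2\beta_i[\ell_i(p^+)-\ell_i(p^-)]\big)=e^{-I}.$$
The quantity $e^{-2\beta_ih_i}$ is a product, over clusters and features, of $2k$ factors $\theta^x(1-\theta)^{x'}$ with $|x|,|x'|\le2$.

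Let $U=\sum_i\exp(-2\beta_i\hat h_i(v))$, with the estimates $\hat\theta_f^\pm(v)$ clipped to $[\eta/2,1-\eta/2]$. Clipping has no effect on good data. Given $y_i$, the unclipped estimates are independent, with means $p_f^\pm+O(1/n)$ and variances $O(1/n)$. By a Taylor expansion, the mean of each factor is its value at $p_f^\pm$ times $1+O(1/n)$. Hence $\mathbf EU\le ne^{-I+C\kappa}$. With probability at least $1-C/\omega$, the data is good and $U\le ne^{-I+C\kappa+\epsilon D}$. Fix such data.

Let $\sigma$ be close, say to $v$. Given the field, individual $i$ is misplaced with probability $1/(1+e^{2v_ih_i})\le e^{-2\beta_ih_i}$. All Beta parameters are at least $cn$. The formula for the moments of a Beta distribution then gives
$$\mathbf E\,\theta^x(1-\theta)^{x'}=\hat\theta^x(1-\hat\theta)^{x'}\big(1+O(1/n)\big).$$
So, given $\sigma$, individual $i$ is misplaced with probability at most $\exp(-2\beta_i\hat h_i(\sigma)+C\kappa)$.

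If $\sigma$ has $d$ errors, Lemma 4.3 bounds the expected number of errors after the sweep by
$$\omega^{-1/7}d+Ue^{2\epsilon D+C\kappa}\le\omega^{-1/7}d+ne^{-I+4\epsilon D}.$$
Let $x_t$ be the expectation of the number of errors after $t$ sweeps, restricted to the event that sweeps $1,\dots,t$ all produce close partitions. Iterating gives $x_t\le2ne^{-I+4\epsilon D}+1/n$ once $t\ge1+14\log n/\log\omega$. By Lemma 4.2, that event fails with probability at most $te^{-\sqrt n}$.

The number of errors is an integer. By Markov's inequality, it exceeds $ne^{-I+5\epsilon D}$ with probability at most $2e^{-\epsilon D}+1/n+te^{-\sqrt n}\le C/\omega$. Since $D\le I$, the theorem follows. □

**Proof of Theorem 3.1:** Here $\omega\ge D^{0.99}$. The partition reached in Theorem 3.2 is therefore informative, and $5\omega^{-1/12}\le D^{-1/13}$. Apply Theorem 4.1 from the first time the partition is informative. For the last claim, note that $D\ge cI\to\infty$, so the error bound is eventually less than $1/n$. □

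**4.3 A Two-Stage Run.** The restriction $k\le cn\log D$ was needed only to leave the random start. We can avoid it by withholding features at first.

**Theorem 4.2.** *Suppose that $\gamma n\ge C$ and $n\le k\le n^2$. From a random partition, run $\lceil C\log n\rceil$ sweeps on $n$ features chosen uniformly at random. Then run as many sweeps on all the features. With probability at least $1-C(\gamma n)^{-1/100}$, the final error is at most $\exp(-(1-(\gamma n)^{-1/13})I)$.*

**Proof:** Let $D'$ be the squared distance between $p^+$ and $p^-$ on the chosen features. It has mean $\gamma n$ and variance at most $\gamma n$. So $D'\ge\gamma n/2$ with probability at least $1-4/(\gamma n)$. Theorem 3.1 then applies to the first stage, and bounds its error by $e^{-\gamma n/4}$. For the full data we have $\gamma n/2\le\omega\le\gamma n$, so this partition is close. Theorem 4.1 holds for all informative starting partitions at once, so it applies to the second stage. □

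For small $\gamma$, take $n=\lceil C/\gamma\rceil$ and $k=\lceil2\log n/\gamma\rceil$. Then $I\ge2\log n$. The two-stage run finds the exact partition with probability 0.99, and $nk=O(\log n/\gamma^2)$.

## 5 Too Many Features

Each individual pulls the frequencies of its own cluster toward its own genotype. This adds order $\kappa$ to its field, in favor of its current label. When $\kappa$ is large, the effect holds the random start in place.

**Theorem 5.1.** *Suppose that $\gamma\le1/(\sqrt n\log^2n)$ and $Cn\log(2+\gamma k)\le k\le n^2$. With probability at least $1-e^{-ck/n}-C/n$, the following holds for all $t\le e^{ck/n}$. The partition $\sigma^{(t)}$ differs from $\sigma^{(0)}$ in at most $ne^{-ck/n}$ places, and*
$$\mathrm{err}(\sigma^{(t)})\ge\tfrac12-e^{-ck/n}-\tfrac{\log n}{\sqrt n}.$$

With probability at least $1-1/n$, the imbalance $b_0$ and the advantage $m_0$ of $\sigma^{(0)}$ are at most $\log n/\sqrt n$ in absolute value. Fix such a start. Then $D|m_0|\le\kappa/\log n$ and $\mathrm{err}(\sigma^{(0)})\ge1/2-\log n/\sqrt n$. With probability at least $1-C/n$, the data is good and
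$$\|\hat\theta^\pm(\sigma^{(0)})-p\|_\infty\le n^{-1/3}.\tag{5.1}$$

For fixed $i$ and $f$, write $y=y_{if}$. Let $\Lambda(\theta)=y\log\theta+(1-y)\log(1-\theta)$, with $\theta$ clipped to $[\eta/2,1-\eta/2]$. This function is Lipschitz. Around any point of $[2\eta/3,1-2\eta/3]$, it has a second-order expansion whose cubic remainder bound holds on all of $[0,1]$.

**Lemma 5.1.** *There is a constant $c_1>0$ such that, for each $i$, the probability that (5.1) holds and $\sigma_i^{(0)}\hat h_i(\sigma^{(0)})<3c_1\kappa$ is at most $e^{-c\kappa}$.*

**Proof:** Assume that $\sigma_i^{(0)}=+1$. Under (5.1), $\hat h_i$ is the sum of the independent variables $T_f=\Lambda(\hat\theta_f^+)-\Lambda(\hat\theta_f^-)$. Put $\delta_f=|p_f^+-p_f^-|$ and $x^\pm=\hat\theta_f^\pm-p_f$.

The means of $x^\pm$ are $O(|m_0|\delta_f)$. Conditioning on $y$ adds $(y-\mathbf Ey)/n_+$ to the mean of $x^+$. Let $V$ be the average of $\mathrm{Var}\,y_{jf}$ over all $j$. Both conditional variances equal $2V/n+O(n^{-3/2}\log n)$. Finally, $\Lambda'(p_f)=(y-p_f)/s_f^2$ has mean $O(\delta_f)$. Expanding around $p_f$ gives
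$$\mathbf ET_f=\frac{\mathrm{Var}\,y}{s_f^2n_+}+O\big(|m_0|\delta_f^2+n^{-3/2}\log n\big).$$
Thus $\sum_f\mathbf ET_f\ge4c_1\kappa$ for some $c_1>0$. The sub-Gaussian norm of $T_f$ is $O(n^{-1/2}+|m_0|\delta_f)$, and the squares of these norms sum to $O(\kappa)$. The Hoeffding bound completes the proof. □

In the next two lemmas the data is good and satisfies (5.1). We put $K=D+\kappa$. The partition $\sigma$ differs from $\sigma^{(0)}$ in $d=\tau n$ places, where $K\tau^{1/10}\le c$.

**Lemma 5.2.** *At most $2n\tau^{3/2}$ individuals have both $\sigma_i=\sigma_i^{(0)}$ and $|\hat h_i(\sigma)-\hat h_i(\sigma^{(0)})|>c_1\kappa$.*

**Proof:** We may assume that $\tau\ge1/n$. Both partitions then satisfy $|b|\le C\tau^{1/3}$, $\|\hat\varphi^\pm\|_\infty\le C\tau^{1/3}$ and $\|\hat\varphi^\pm\|\le C\sqrt K$. Let $z=\sigma-\sigma^{(0)}$. The change in $\hat\varphi^\pm$ is
$$\pm\frac{Z^Tz-\langle\mathbf 1,z\rangle\hat\varphi^\pm(\sigma^{(0)})}{n(1\pm b(\sigma))}.$$
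It has norm $O(\sqrt{K\tau})$, and it differs from $\pm W^Tz/n$ by $O(\sqrt K\tau^{5/6})$.

On the segment between the two values of $\hat\varphi^\pm$, the Jacobian of $\ell$ with respect to $\varphi$ is $(W+u\mu^T-\mathbf 1\varphi^T)\Sigma$. Here $\Sigma$ is diagonal, with entries $1+O(\tau^{1/3})$. Therefore
$$\hat h(\sigma)-\hat h(\sigma^{(0)})=Jz+w'+w'',\qquad\|w'\|^2\le Cn\kappa K\tau^{5/3},\qquad\|w''\|_\infty\le CK\sqrt\tau,$$
where $w''$ comes from the two rank-one terms. No entry of $w''$ exceeds $c_1\kappa/3$ in absolute value, and at most $n\tau^{3/2}$ entries of $w'$ do.

Let $S$ be any set of at most $d$ individuals, outside the support of $z$, with $|(Jz)_i|>c_1\kappa/3$. Apply (G1) to the union of $S$ and that support. This gives $|S|\kappa^2\le C\kappa\tau\log(e/\tau)\,d$, so $|S|\le n\tau^{3/2}<d$. Hence there are at most $n\tau^{3/2}$ such individuals altogether. □

**Lemma 5.3.** *In a sweep from $\sigma$, $\Pr[|h_i-\hat h_i(\sigma)|>c_1\kappa]\le e^{-c\kappa}$ for each $i$.*

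**Proof:** By (B1), clipping affects the sampled frequencies with probability at most $4ke^{-cn}$. Also,
$$\mathbf E\Lambda(\theta_f^\pm)-\Lambda(\hat\theta_f^\pm)=\frac{\Psi(\hat\theta_f^\pm)}{n_\pm}+O(n^{-3/2}),\qquad\Psi(x)=\frac{(1-2x)\Lambda'(x)}2+\frac{x(1-x)\Lambda''(x)}4.$$
The values for the two clusters differ by $O((\tau+n^{-1/3})/n)$. So the clipped version of $h_i-\hat h_i$ has mean at most $c_1\kappa/2$ in absolute value. It is a sum of $2k$ independent terms with sub-Gaussian norms $O(n^{-1/2})$. The lemma follows from the Hoeffding bound and $\kappa\le n$. □

**Proof of Theorem 5.1:** By Lemma 5.1 and Markov's inequality, except with probability $e^{-c\kappa}$, all but $ne^{-c\kappa}$ individuals have $\sigma_i^{(0)}\hat h_i(\sigma^{(0)})\ge3c_1\kappa$. Consider such an individual who still has its initial label and is not counted in Lemma 5.2. By Lemma 5.3, it changes its label with probability at most $e^{-c\kappa}+e^{-2c_1\kappa}$.

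Thus, for some constant $c_2>0$, the expected number of individuals who leave their initial label in a sweep from $\sigma$ is at most $ne^{-2c_2\kappa}+2n\tau^{3/2}$. Put $\tau_0=e^{-c_2\kappa}$. The hypothesis $\kappa\ge C\log(2+D)$ ensures that $K\tau_0^{1/10}\le c$. As long as $\tau\le\tau_0$, the expectation is at most $3n\tau_0^{3/2}$. By Markov's inequality, $\tau$ exceeds $\tau_0$ within $\tau_0^{-1/4}$ sweeps with probability at most $3\tau_0^{1/4}$. □

## 6 The Stationary Distribution

Let $\Pi$ be the posterior distribution of $\sigma$. It is the stationary distribution of the sampler. Fitting a second cluster costs a factor of about $\sqrt n$ for each feature, and with limited data the better fit does not repay this cost.

**Theorem 6.1.** *Suppose that $\gamma k\ge1$, $\gamma n\le c\log n$ and $k\le n^2$. With probability at least $1-C/n$, the partitions with $n_\pm\ge\eta n/2$ have total mass at most $n^{-k/4}$ under $\Pi$. These include all partitions with error at most $\eta/2$.*

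**Proof:** Assume that the data is good. Integrating out the frequencies gives
$$\Pi(\sigma)\propto\prod_\pm\prod_f\Big[(2n_\pm+1)\binom{2n_\pm}{2n_\pm\hat\theta_f^\pm}\Big]^{-1},$$
where an empty cluster contributes 1.

Let $\mathsf H$ be the binary entropy. By Stirling's formula, $\binom L{xL}\ge cL^{-1/2}e^{L\mathsf H(x)}$ for all $x$. A matching upper bound holds for $x\in[\eta/2,1-\eta/2]$. By (G2), the pooled sample frequencies $\bar y_f$ lie in this interval.

We compare a partition with $n_\pm\ge\eta n/2$ to the one-cluster partition $\mathbf 1$:
$$\frac{\Pi(\sigma)}{\Pi(\mathbf 1)}\le\Big(\frac C{\sqrt n}\Big)^k\exp\Big(2\sum_\pm n_\pm\sum_f\mathrm{KL}\big(\hat\theta_f^\pm\,\|\,\bar y_f\big)\Big).$$
The exponent is at most
$$C\sum_\pm n_\pm\|\hat\theta^\pm-\bar y\|^2\le C\sum_\pm n_\pm\|\hat\theta^\pm-p\|^2\le C\|Z\|^2\le Ck(1+\gamma n).$$
The last step uses (2.2) and $n\le\gamma nk$. There are at most $2^n\le e^{\gamma nk}$ partitions. Their total mass is therefore at most
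$$\exp\big(k(C+C\gamma n-\tfrac12\log n)\big)\le n^{-k/4}.\qquad\square$$

For $n=k=\lceil C/\gamma\rceil$ and small $\gamma$, Theorems 3.1 and 6.1 both apply. At any given time between $C\log n$ and $\exp(n^{1/3})$, the sampler is likely to be nearly correct. At stationarity it is almost never nearly correct.
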